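# A Sharp Threshold Between Convergence Speed and Fill for Splits of Leontief Substitution Systems

Claude

*Autonomous unpublished manuscript*

When a sparse system of equations is solved iteratively, storage can be traded gradually for speed. The Gauss-Seidel method stores little beyond the data, Gaussian elimination stores complete triangular factors, and incomplete factorizations cover the ground between them.

Koehler, Whinston, and Wright [10] proposed solving Leontief substitution systems in the same spirit, so that no basis inverse need be kept. Each transposed basis is split as $R_J-S_J$, and each iteration selects a basis which maximizes every component of the next iterate. Their comparison theorem favors moving more of the basis into $R_J$, but they caution that a faster split may demand more storage. This leaves open how much speed can be gained while the factors of $R_J$ stay sparse.

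In this paper the worst case is determined. Suppose each column has one entry equal to 1 and at most $d\ge2$ negative entries, of total magnitude at most $\beta<1$. Put

$$\lambda^*=\frac{(d-1)\beta}{d-\beta}.$$

Call a split admissible if it gives monotonic contractions and a maximizing basis always exists, as the procedure of [10] requires. Three facts are proved.

1. Every such system with $m$ rows has an admissible split with convergence factor at most $\lambda^*$, for which every $R_J$ can be factored in $3m$ positions.
2. For each $\lambda<\lambda^*$ there are systems with $O(m)$ non-zero entries on which every admissible split with factor at most $\lambda$ has some $R_J$ requiring $\Omega(m^2)$ positions, whatever the pivot order.
3. For a single basis, any fixed positive factor is attainable with $O(m)$ positions. The threshold is therefore caused by substitution.

The main result is the second. It allows unlimited pre-processing of the constraint matrix. It also covers splits with no sign restrictions, such as over-relaxation, provided that they respect reducibility and that some rule of basis selection gives a continuous iteration which leaves the optimum fixed. Storage is measured by the fill of Gaussian elimination, and the splits do not depend on the costs. No bound is claimed for methods which change the split between iterations or solve with $R_J$ inexactly.

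## I. Background

Throughout, $e$ is a vector of ones, $e_i$ is a unit vector, a prime denotes transposition, $\rho(\cdot)$ is the spectral radius, and $\|\cdot\|$ is the maximum norm.

**Theorem 1** (Fiedler and Pták [5])

For a square matrix $B$ with non-positive off-diagonal entries, the following are equivalent:

(i) $Bx>0$ for some $x>0$;

(ii) every principal minor of $B$ is positive;

(iii) $B^{-1}$ exists and is non-negative.

Such matrices form Class K. The next fact is standard (see [3, 4]).

**Corollary 1**

Let $C_1,\dots,C_m$ be disjoint, finite, non-empty sets, with a vector $r_j$ and a number $g_j$ for each member $j$. For a choice $J$ of one member from each set, let $R_J$ have the chosen $r_j'$ as its rows. If every $R_J\in K$, then one $J$ maximizes all components of $R_J^{-1}g_J$, and the maximum $h$ satisfies $r_j'h\ge g_j$ for every $j$.

*Proof*

Let $h=R_J^{-1}g_J$ have the largest sum of components. If $r_j'h<g_j$, exchanging $j$ into $J$ increases the sum, by Theorem 1(iii). Hence $R_Hh\ge g_H$, and so $h\ge R_H^{-1}g_H$, for every choice $H$. Q.E.D.

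**Theorem 2** (Product Ramsey Theorem [8])

Fix $d$ and a finite set of colors. For each $s$ there is an integer $f(s)\ge s$ with the following property. Whenever $X_0\times\dots\times X_d$ is colored and each $|X_k|\ge f(s)$, there are subsets $Y_k\subseteq X_k$ of size $s$ such that $Y_0\times\dots\times Y_d$ has only one color.

Now consider the program

$$\text{Max } c'x\quad\text{subject to}\quad Ax=b,\ x\ge0,$$

where $A$ has $m$ rows and $b>0$.

**Definition 1** (Class $L(d,\beta)$)

$A\in L(d,\beta)$ if its columns fall into non-empty groups $C_1,\dots,C_m$, and each column $j\in C_i$ has the form $a_j=e_i-p_j$. Here $p_j\ge0$, the $i$th entry of $p_j$ is zero, $e'p_j\le\beta<1$, and $p_j$ has at most $d$ positive entries. The rows containing these entries are the *inputs* of $j$. If $p_j=0$, then $j$ is a *unit column*.

A basis $J$ takes one column from each group, and $N$ is the set of all such bases. Each $A_J'=I-P_J$ is in Class K. The optimal dual vector is

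$$v^*(c)=\max_{J\in N}\,(A_J')^{-1}c_J .$$

In particular, $v^*(c)=0$ whenever $c\le0$ and $c$ vanishes on some basis.

A *split* is a family $A_J'=R_J-S_J$, $J\in N$, with each $R_J$ non-singular. It may depend on $A$ in any manner, but not on $c$. Put $T_J=R_J^{-1}S_J$. The *convergence factor* of the split is $\max_J\rho(T_J)$. The iteration of [10] is

$$v^{n+1}=\max_{J\in N}\,\bigl(T_Jv^n+R_J^{-1}c_J\bigr).\tag{1}$$

**Definition 2** (Admissible Split)

A split is admissible if $T_J\ge0$ and $\rho(T_J)<1$ for all $J$, and if for all $v^n$ and $c$ some basis attains the maximum in (1) in every component.

These are the requirements of Theorem 2 and of the basis selection step in [10]. The ordinary Neumann, Jacobi, Gauss-Seidel, and Totten splits meet them. The lower bound needs only the next two properties.

**Definition 3** (Carrying Over)

A split carries over to the linear program if there is a continuous function $F(v,c)$ such that:

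(i) for each $(v,c)$, there is a $J$ with $F(v,c)=T_Jv+R_J^{-1}c_J$;

(ii) $F(v^*(c),c)=v^*(c)$ for each $c$.

**Definition 4** (Respecting Reducibility)

A split respects reducibility if each $R_J^{-1}$ is zero wherever $(A_J')^{-1}$ is zero.

Definition 4 says that a variable is corrected using only equations on which its value depends. Successive over-relaxation satisfies both definitions, even with a separate positive relaxation factor for each column.

When a split carries over, no basis can be avoided. If $c$ is $0$ on $J$ and $-1$ elsewhere, then $R_H^{-1}c_H\neq0$ for $H\ne J$, and continuity forces $F(v,c)=T_Jv$ near $v^*=0$. For these costs the iteration uses $R_J$, and its local convergence factor is $\rho(T_J)$.

**Definition 5** (Fill)

Mark the non-zero positions of a non-singular matrix $R$, and declare all rows and columns active. A pivot is a marked position in an active row and column. Every other active row marked in the pivot column receives the marks which the pivot row has in active columns. The pivot row and column then become inactive. The fill of $R$ is the least total number of marks left by a complete sequence of pivots.

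This is the usual count, which ignores accidental cancellation. If $R\in K$ and the pivots are diagonal, the pivots stay positive and the off-diagonal entries can only decrease. The marks are then exactly the non-zero positions of the triangular factors.

Earlier work on splits for these programs constructs and compares particular methods. Examples are Kushner and Kleinman [11], Porteus [14], and, more recently, Rakhsha, Wang, Ghavamzadeh, and Farahmand [15], who solve a simpler decision problem at each step. Goyal and Grand-Clément [7] prove a lower bound of order $\beta^n$, for $n<m$, for methods confined to the span of earlier iterates and their Bellman images. That hypothesis excludes solving with $R_J$. Lipton, Rose, and Tarjan [12] show that sparse symmetric matrices can require quadratic fill, but there the matrix is given, whereas here $R_J$ may be designed. I know of no earlier bound which ties the speed of every admissible split to its fill.

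## II. Splits Which Carry Over to Linear Programs

The definition of a split allows an independent choice for each of exponentially many bases. Almost all of this freedom is lost in carrying over. The proof uses the familiar fact that adjacent pieces of a continuous piecewise linear map differ by a map of rank one.

**Theorem 3**

If a split carries over, then there is a vector $r_j$ for each column $j\in C_i$ such that row $i$ of $R_J$ equals $r_j'$ whenever $j\in J$.

*Proof*

Let $J$ and $H$ differ only in group $i$, where they use columns $j$ and $k$. It is enough to show that $R_J$ and $R_H$ agree outside row $i$.

Let $c^0$ be $0$ on $J\cup H$ and $-1$ elsewhere. Then $F(0,c^0)=0$, while $R_G^{-1}c^0_G\ne0$ for every other basis $G$. By continuity there is an open ball $U$ about $c^0$ on which $F(0,c)$ always equals $R_J^{-1}c_J$ or $R_H^{-1}c_H$. Let $E$ be the subspace on which these two linear maps agree.

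The set $U\setminus E$ is the disjoint union of two relatively closed sets, according to which map $F$ equals. Both are non-empty. Indeed, if $c$ is obtained from $c^0$ by slightly lowering $c_k$, then

$$F(0,c)=0=R_J^{-1}c_J\ne R_H^{-1}c_H,$$

and lowering $c_j$ reverses the roles. Thus $U\setminus E$ is disconnected, so $E$ has codimension one.

Now retain only the $m+1$ coordinates in $J\cup H$, so that $E$ has dimension $m$. On $E$ the map $c\mapsto u=R_J^{-1}c_J=R_H^{-1}c_H$ is one-to-one, and hence takes every value $u$. For every $u$, the vectors $R_Ju=c_J$ and $R_Hu=c_H$ therefore agree outside component $i$. Q.E.D.

**Corollary 2**

(i) An admissible split carries over. If each group has at least two columns, it also respects reducibility and has $R_J^{-1}\ge0$ for all $J$.

(ii) Suppose each group contains a unit column, and the split carries over and respects reducibility. Then $r_j$ is zero wherever $a_j$ is zero. If in addition every $R_J^{-1}\ge0$, then every $R_J\in K$.

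*Proof*

(i) Let $F$ be the right side of (1). It is continuous, and an optimal basis shows that $F(v^*,c)\ge v^*$. Let $J$ attain the maximum at $v^*$. Iterating with this $J$ from $v^*$ gives a non-decreasing sequence with limit $(A_J')^{-1}c_J\le v^*$. Hence $F(v^*,c)=v^*$.

Given $J$ and $i$, take $H$ differing from $J$ exactly in group $i$. Let $c$ be $0$ on $H$ and $-1$ elsewhere. Then $0=F(0,c)\ge -R_J^{-1}e_i$. Consequently

$$0\le R_J^{-1}\le\sum_{n\ge0}T_J^nR_J^{-1}=(A_J')^{-1}.$$

(ii) Let $J$ consist of $j\in C_i$ and unit columns. Then $(A_J')^{-1}=I+e_ip_j'$. Hence $R_J^{-1}=D+e_iy'$, where $D$ is diagonal and non-singular and $y$ vanishes off the inputs of $j$. It follows that

$$R_J=D^{-1}-D^{-1}e_iy'D^{-1}.$$

This gives the zeros of $r_j$. If $R_J^{-1}\ge0$, it also shows that the off-diagonal entries of $r_j$ are non-positive, and Theorem 1 applies. Q.E.D.

## III. Convergence Speed and Storage

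The Gauss-Seidel split gains almost nothing in the worst case. If $A$ contains all the columns $e_i-\beta e_k$, $k\ne i$, then for every ordering of the rows some cyclic basis has factor $\beta^{m/(m-1)}$.

A better guarantee comes from keeping large entries, as in Vaidya's tree preconditioners [2]. Let $q_j$ retain one largest entry of $p_j$ and be zero elsewhere. The *dominant input split* is given by $r_j=e_i-q_j$ for $j\in C_i$.

**Theorem 4**

For $A\in L(d,\beta)$, the dominant input split is admissible, and each $R_J$ has fill at most $3m$. Moreover $\|T_J\|\le\lambda^*$ for all $J$, and (1) satisfies $\|v^{n+1}-v^*\|\le\lambda^*\|v^n-v^*\|$.

*Proof*

(i) Contraction

Here $R_J\in K$ and $S_J\ge0$, so $T_J\ge0$. For a given column put $x=e'q_j$ and $y=e'(p_j-q_j)$. Then $x+y\le\beta$ and $y\le(d-1)\beta/d$. Therefore

$$y+\lambda^*x\le\lambda^*\beta+(1-\lambda^*)\frac{(d-1)\beta}{d}=\lambda^*.$$

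Thus $S_Je\le\lambda^*R_Je$, which gives $\|T_J\|\le\lambda^*$. Corollary 1, with $g_j=c_j+(p_j-q_j)'v^n$, supplies a maximizing basis. A componentwise maximum of maps with Lipschitz constant $\lambda^*$ has the same constant, and $v^*$ is fixed by Corollary 2.

(ii) Fill

There are at most $2m$ original marks. Each active row has at most one off-diagonal mark in an active column, and diagonal pivots preserve this property. Hence some active column has at most one off-diagonal mark in an active row. Pivoting on its diagonal adds at most one mark. Q.E.D.

For this split, basis selection is itself a Leontief program, with at most two non-zero entries per column. Theorem 4 concerns iterations and storage, and makes no claim about running time.

Two lemmas prepare the proof that $\lambda^*$ cannot be lowered. The first uses the doubling argument found in width bounds for expanding systems [1].

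**Lemma 1**

Let $R$ be non-singular and let $s$ be a positive integer. For a set $X$ of rows, let $\Gamma(X)$ be the set of columns in which these rows have non-zero entries. If $|\Gamma(X)|\ge\frac32|X|$ whenever $|X|\le s$, then the fill of $R$ is at least $s^2/64$.

*Proof*

The hypothesis forces $R$ to have more than $s$ rows. Fix a pivot sequence, and let $\pi(i)$ be the pivot column of row $i$. Call a row light if it ends with at most $s/8$ marks, and let $Y$ be the set of other rows. It suffices to show that $|Y|>s/8$. Suppose not.

For each light row $i$ maintain a set $X_i$, initially $\{i\}$. When a light row $k$ is the pivot row, replace $X_i$ by $X_i\cup X_k$ for every other active light row $i$ with $\pi(k)\in\Gamma(X_i)$. By induction on the pivots, while $i$ is active:

(a) each active column of $\Gamma(X_i)$ is marked in row $i$;

(b) each inactive column of $\Gamma(X_i)$ lies in $\pi(X_i\cup Y)$.

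Hence $|\Gamma(X_i)|\le|X_i|+s/4$, so that $|X_i|\le s$ implies $|X_i|\le s/2$. A union of two sets of size at most $s/2$ has size at most $s$. Therefore $|X_i|\le s/2$ at all times.

Now take the light rows in reverse pivot order, and accumulate the union $X$ of their final sets $X_i$. A column which was active when $i$ became the pivot row is the pivot column of $i$ or of a later row. Together with (b), this gives $\Gamma(X)\subseteq\pi(X\cup Y)$ at every stage. Thus $|X|\le s$ implies $|X|\le s/4$. Each stage adds at most $s/2$ rows, so $|X|\le s/4$ throughout. But the final $X$ contains all the light rows, of which there are more than $7s/8$. This is a contradiction. Q.E.D.

The second lemma is a routine random construction. A *tuple* is a list $(u_0;u_1,\dots,u_d)$ with head $u_0$ and inputs $u_1,\dots,u_d$.

**Lemma 2**

Given $d$ and $0<\gamma<1$, there are $\Delta$ and $\delta>0$ such that, for all large $\mu$, some family of tuples of distinct elements of $\{1,\dots,\mu\}$ satisfies:

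(i) each tuple meets fewer than $\Delta$ others;

(ii) any $s\le\delta\mu$ tuples together contain at least $(d-\frac12)s$ elements;

(iii) whenever $|V_1|,|V_2|\ge\gamma\mu$, some tuple has its head in $V_1$ and all its inputs in $V_2$.

*Proof*

Put $\nu=\lceil16\gamma^{-d-1}\rceil$, and draw $\nu\mu$ tuples with independent uniform entries. For fixed $V_1,V_2$, the number of tuples of the kind in (iii) has mean at least $16\mu$. By Chernoff's inequality, all these numbers exceed $8\mu$ with probability at least $1-4^\mu\exp(-2\mu)$.

If $s$ tuples violate (ii), more than $3s/2$ of their $(d+1)s$ entries repeat an earlier entry. The probability that this happens for some $s$ tuples is at most

$$\binom{\nu\mu}{s}2^{(d+1)s}\Bigl(\frac{(d+1)s}{\mu}\Bigr)^{3s/2}\le\Bigl(\xi\sqrt{s/\mu}\Bigr)^s,\qquad \xi=3\nu\,2^{d+1}(d+1)^{3/2}.$$

With $\delta=(5\xi)^{-2}$, the sum over $1\le s\le\delta\mu$ is at most $1/4$.

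Put $\Delta=(d+1)^2\nu^2$. Delete every tuple which has a repeated entry or meets at least $\Delta$ others. A tuple meets at most $(d+1)^2\nu$ others on average. By Markov's inequality, the expected number deleted is at most $\mu+(d+1)^2\nu\le2\mu$. More than $8\mu$ are therefore deleted with probability at most $1/4$. With positive probability, the remaining family has all three properties. Q.E.D.

**Theorem 5**

Let $d\ge2$, $0<\beta<1$, and $0\le\lambda<\lambda^*$. There are positive constants $C$ and $\kappa$ such that, for every large $m$, some $A\in L(d,\beta)$ with $m$ rows and at most $Cm$ non-zero entries has the following properties.

(a) Every split which carries over, respects reducibility, and has convergence factor at most $\lambda$ has some $R_J$ with fill at least $\kappa m^2$.

(b) In particular, this holds for every admissible split with convergence factor at most $\lambda$. In that case the triangular factors of every symmetric permutation of this $R_J$ have at least $\kappa m^2$ non-zero entries.

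The idea is that a column for which $R_J$ retains only one input cannot do better than $\lambda^*$. A faster split must therefore retain two inputs of every column within a large set of rows, and Lemma 1 then applies. Each row is duplicated so that the signs chosen by the split can be neutralized.

*Proof*

(i) Construction

Put

$$p=\beta/d,\qquad g=(\lambda^*-\lambda)/4,\qquad \varepsilon=pg(1-\lambda)/8 .$$

Let $\Lambda_+=\{\lambda+g,\lambda+2g,\lambda+3g\}$, $\Lambda_-=-\Lambda_+$, and $\Lambda=\Lambda_+\cup\Lambda_-$. Choose an integer $\ell$ with $(1+\varepsilon)^\ell\ge1/\varepsilon$. Put $\gamma=1/(3(64\ell)^2)$, and take $\Delta$ and $\delta$ from Lemma 2.

A color will consist of a subset of $\{1,\dots,d\}$ together with, for each $k\le d$ and $z\in\Lambda$, a sign and a multiple of $\varepsilon$ in $[0,2]$. Take $f$ from Theorem 2 for these colors, and let $q$ be the result of applying $f$ to the number 2 a total of $\Delta$ times. All these constants depend only on $d$, $\beta$, and $\lambda$.

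Put $\mu=\lfloor m/q\rfloor$ and take the tuples of Lemma 2. Assign $q$ rows to each element $u$, called its copies, with no row used twice. For each tuple and each choice of copies $i_0,\dots,i_d$ of its entries, include in $A$ the *lifted column*

$$e_{i_0}-p\,(e_{i_1}+\dots+e_{i_d}).$$

For every row $i$, include also $e_i$ and $e_i-\beta e_{i+1}$, with indices taken modulo $m$. The last columns serve only to give each group two members, and no basis below uses them. Then $A\in L(d,\beta)$, and $A$ has $O(m)$ non-zero entries.

Fix a split as in (a). By Theorem 3 and Corollary 2, each lifted column has

$$r_j=\alpha e_{i_0}-\theta_1e_{i_1}-\dots-\theta_de_{i_d},$$

with real coefficients depending on $j$. A unit column has $r_j=\alpha e_i$. Call a lifted column *thin* if at most one $\theta_k$ is non-zero.

(ii) Determinants

Complete column $j$ to a basis with unit columns. The resulting $T_J$ is diagonal outside one row and has the eigenvalue $\tau=1-1/\alpha$. Hence $|\tau|\le\lambda$. For $z\in\Lambda$, the number

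$$D(z)=1-(1-z)\alpha=\frac{z-\tau}{1-\tau}$$

has the sign of $z$ and satisfies $|D(z)|\le2/(1-\lambda)$. For a lifted column define

$$n_k(z)=p-(1-z)\theta_k,\qquad w_k(z)=n_k(z)/D(z).$$

Let $J$ be any basis of lifted and unit columns. Divide each row of $zR_J-S_J=A_J'-(1-z)R_J$ by its diagonal entry, which is the corresponding $D(z)$. The result is $I-W_J(z)$, where a lifted column contributes the entries $w_k(z)$ to $W_J(z)$ and a unit column contributes a zero row.

Now $\det(zR_J-S_J)=\det R_J\,\det(zI-T_J)$. For real $z$ with $|z|>\lambda$, the last factor has the sign of $z^m$. Taking $z=1$ shows that $\det R_J>0$. Hence $\det(I-W_J(z))>0$ for $z\in\Lambda$.

Replacing some columns of $J$ by unit columns sets the corresponding rows of $W_J(z)$ to zero. By Theorem 3 it changes no other row. Therefore

$$\text{every principal minor of } I-W_J(z)\text{ is positive.}\tag{2}$$

(iii) Two estimates

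For distinct $z,\bar z\in\Lambda$ we have $|z-\bar z|\ge g$ and

$$(1-\bar z)n_k(z)-(1-z)n_k(\bar z)=p(z-\bar z).$$

Thus one of $|n_k(z)|,|n_k(\bar z)|$ is at least $pg/4$. So, for each $k$,

$$|w_k(z)|<\varepsilon\quad\text{for at most one } z\in\Lambda.\tag{3}$$

Next let the column be thin, and put $\theta=\sum_k\theta_k$. Then

$$\sum_k|n_k(z)|=(d-1)p+|p-(1-z)\theta|,\qquad (d-1)p=\lambda^*(1-p).$$

If $\alpha-\theta\ge1-p$ and $z\in\Lambda_+$, then

$$\sum_k|n_k(z)|-|D(z)|\ \ge\ (1-z)(\alpha-\theta)-(1-\lambda^*)(1-p)\ \ge\ (1-p)g .$$

If $\alpha-\theta\le1-p$ and $z\in\Lambda_-$, then

$$\sum_k|n_k(z)|-|D(z)|\ \ge\ (1+\lambda^*)(1-p)-(1-z)(\alpha-\theta)\ \ge\ (1-p)g .$$

Since $p<1/2$ and $(d+1)p<2$, we have $(1-p)g/|D(z)|\ge g(1-\lambda)/4\ge(d+1)\varepsilon$. Hence every thin column satisfies

$$\sum_k|w_k(z)|\ge1+(d+1)\varepsilon\quad\text{throughout }\Lambda_+\text{ or throughout }\Lambda_-.\tag{4}$$

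(iv) Removal of signs

Let $\omega_k(z)$ be $\min(|w_k(z)|,2)$ rounded down to a multiple of $\varepsilon$. Let $s_k(z)$ be the sign of $w_k(z)$, with zero counted as positive. Color each lifted column by the set $\{k:\theta_k\ne0\}$ and all the numbers $s_k(z)$ and $\omega_k(z)$.

By Lemma 2(i), the tuples can be divided into $\Delta$ classes of mutually disjoint tuples. Apply Theorem 2 to each class in turn, shrinking the sets of copies. In the end two copies $(u,+)$ and $(u,-)$ of each element remain, and all lifts of a given tuple on these copies have the same color.

Thinness, $s_k(z)$, and $\omega_k(z)$ are now attributes of the tuple. Statement (3) holds with $\omega_k$ in place of $|w_k|$. Since $(d+1)\varepsilon<1$, statement (4) shows that a thin tuple satisfies

$$\sum_k\omega_k(z)\ge1+\varepsilon\quad\text{throughout }\Lambda_+\text{ or throughout }\Lambda_-.\tag{5}$$

Fix $z\in\Lambda$. For each element $u$ choose either one tuple with head $u$ or nothing. Let $\Omega$ be the $\mu$ by $\mu$ matrix whose row $u$ has the entries $\omega_k(z)$ at the inputs of the chosen tuple and zeros elsewhere. We claim that $I-\Omega\in K$.

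Form a basis $J$ as follows. If the tuple $(u;u_1,\dots,u_d)$ was chosen, row $(u,\sigma)$ uses the lift with inputs $(u_k,\sigma s_k(z))$. All other rows use unit columns. Let $\Sigma$ be diagonal, with entry $-1$ at the rows $(u,-)$ and $1$ elsewhere. Then $\Sigma W_J(z)\Sigma=|W_J(z)|$, the matrix of absolute values.

By (2) and Theorem 1, there is a $y>0$ with $|W_J(z)|y<y$. Put $x_u=\min(y_{(u,+)},y_{(u,-)})$. Reading the inequality at the copy where the minimum occurs gives $\Omega x<x$. This proves the claim.

Corollary 1, with all right sides equal to 1, now gives a vector $h^z\ge e$ such that every tuple satisfies

$$h^z_{u_0}\ \ge\ 1+\sum_k\omega_k(z)\,h^z_{u_k}.\tag{6}$$

(v) A large set containing no thin tuple

Call a set of elements *level for $z$* if the values of $h^z$ on it lie in an interval $[a,(1+\varepsilon)a]$. We claim that every set $V$ with $|V|\ge64\gamma\mu$ has a subset of size at least $|V|/(64\ell)$ which is level for some $z\in\Lambda_+$. The same holds, with the same proof, for $\Lambda_-$.

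Suppose not. Then, for each $z\in\Lambda_+$, every interval $[a,a/\varepsilon]$ contains the values of fewer than $|V|/64$ members of $V$. Start with $V_1=V_2=V$, and treat the three values of $z$ in turn.

At each turn take medians $a_1,a_2$ of $h^z$ on $V_1,V_2$. If $a_1\le a_2$, retain the members of $V_1$ with $h^z\le a_1$ and the members of $V_2$ with $h^z>a_2/\varepsilon$. Otherwise do the same with the roles exchanged. A set of size at least $|V|/16$ retains at least a quarter of its members. After the three turns, both sets therefore have size at least $|V|/64\ge\gamma\mu$.

In two of the turns the same set, say $V_1$, was the lower one. By Lemma 2(iii), some tuple has its head in $V_1$ and its inputs in $V_2$. For this tuple, (6) gives $\omega_1(z)<\varepsilon$ for two values of $z$. This contradicts (3) and proves the claim.

Apply the claim to the set of all elements with $\Lambda_+$, and then to the resulting subset with $\Lambda_-$. This gives a set $V$ of size at least $\mu/(64\ell)^2=3\gamma\mu$ which is level for one member of $\Lambda_+$ and for one member of $\Lambda_-$. If a thin tuple lay in $V$, then for one of these two members, (5) and (6) would give $h^z_{u_0}\ge1+(1+\varepsilon)a$. This is impossible, so no tuple lying in $V$ is thin.

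(vi) A basis with large fill

Repeatedly delete from $V$ an element which is not the head of a tuple lying in the current set. Suppose $\lceil\gamma\mu\rceil$ elements have been deleted. For large $\mu$, at least $\gamma\mu$ remain. Lemma 2(iii) then gives a tuple with a deleted head and with all its inputs remaining, so that head could not have been deleted. Hence the process stops at a non-empty set $V_0$.

For each $u\in V_0$ choose a tuple with head $u$ lying in $V_0$. Let row $(u,+)$ use the lift of this tuple whose inputs all have sign $+$. Use unit columns in the other rows. The resulting $R_J$ is the direct sum of a diagonal matrix and a matrix $R_0$ indexed by $V_0$.

Each row of $R_0$ has a non-zero diagonal entry and omits at most $d-2$ inputs of its tuple. By Lemma 2(ii), any $s\le\delta\mu$ rows of $R_0$ have non-zero entries in at least

$$(d-\tfrac12)s-(d-2)s=\tfrac32s$$

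columns. By Lemma 1, the fill of $R_J$ is at least $\lfloor\delta\mu\rfloor^2/64$. This proves (a).

By Corollary 2, an admissible split of $A$ carries over, respects reducibility, and has every $R_J\in K$. No cancellation then occurs with diagonal pivots, which proves (b). Q.E.D.

## IV. Applications

Bernoulli's inequality gives $\lambda^*\ge\beta^{d/(d-1)}$. Thus, in the worst case and as $m$ grows, admissible splits with $o(m^2)$ fill improve the asymptotic rate of the Jacobi split by a factor of at most $d/(d-1)$. The value refinement step of [10] does not alter this. Near a unique optimal basis it repeats the same $T_J$, so the factor per sweep is unchanged.

For equations there is no such limit. The next theorem is a form of the incomplete factorization of Meijerink and van der Vorst [13], written with the walk decomposition used for Markov chains [9]. It is included for comparison and is not claimed as new.

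**Theorem 6**

Let $I-P$ be a transposed basis of a matrix in $L(d,\beta)$, where $d\ge2$, and let $t\ge1$. There is a split $I-P=R-S$, with $R^{-1}\ge0$ and $S\ge0$, in which $R$ has triangular factors with $O(d^tm)$ non-zero entries and

$$\|R^{-1}S\|\le\beta^{t+1}/(1-\beta)^2 .$$

*Proof*

Weight each walk $i_0,\dots,i_n$, $n\ge1$, by the product of its entries of $P$. Call it falling if $i_n<i_0$ and all interior indices are at most $i_n$. Call it rising if $i_n\ge i_0$ and all interior indices are less than $i_0$. Let $E$ and $G$ be the matrices which sum the weights of the falling and the rising walks of length at most $t$. Put $R=(I-E)(I-G)$.

The factors are triangular and have the stated sparsity. The diagonal of $E$ is zero. The diagonal entries of $G$ count first returns, and so are at most $\beta$. Hence $R^{-1}\ge0$.

A walk of length at least two is falling or rising exactly when it consists of a falling walk followed by a rising walk. The cut is unique, being at the last occurrence of the largest interior index. Therefore $S=P-E-G+EG$ is a sum over distinct walks of length greater than $t$. Thus $S\ge0$ and $\|S\|\le\beta^{t+1}/(1-\beta)$. Finally,

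$$(I-P)^{-1}-R^{-1}=R^{-1}S(I-P)^{-1}\ge0,$$

so $\|R^{-1}\|\le1/(1-\beta)$. Q.E.D.

These splits are monotonic contractions and respect reducibility. Take $0<\lambda<\lambda^*$ and fix $t$ so that the bound above is at most $\lambda$. By Corollary 2(ii) and Theorem 5, for large $m$ they do not carry over on the matrix constructed there, whatever rule is used to select the basis.

One could give up basis selection and read (1) separately in each component. The next result shows a price of doing so, even though the program itself is solvable in polynomial time.

**Theorem 7**

With $\beta=1/2$ and $d$ unrestricted, it is NP-hard to compute one component of one iterate of (1) exactly, for either of the following splits:

(i) $R_J=B\hat R_J$, where $B\in K$ is given with $B\ge A_J'$ for all $J$, and $\hat R_J$ is the lower triangular part of $B^{-1}A_J'$, as allowed by Theorem 3 of [10];

(ii) the symmetric Gauss-Seidel split, which is the case $t=1$ of Theorem 6.

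*Proof*

Finding a maximum cut in a graph on the vertices $1,\dots,n$ is NP-hard [6]. Given the graph, create rows $a,\bar a,o$, and rows $x_i,u_i,w_i$ for each vertex $i$.

- Rows $a$ and $\bar a$ have unit columns with cost 1. All other costs are zero.
- Row $u_i$ has one column, with input $x_i$ of weight $1/2$.
- Row $w_i$ has one column, with input $u_i$ of weight $1/2$.
- Row $o$ has one column, with each $x_i$ as an input of weight $1/(2n)$.
- Row $x_i$ has a "no" column, with input $a$ of weight $1/4$. It also has a "yes" column, with input $\bar a$ of weight $1/4$ and input $w_k$ of weight $1/(4n)$ for each neighbor $k$ of $i$.

A basis is thus a cut. Let $v^0=0$.

For (i), order the rows $a,u,\bar a,w,x,o$. Let $B=I-Q$, where $Q$ has the entry $1/2$ in each position $(u_i,x_i)$ and is zero elsewhere. Then $B^{-1}=I+Q$ adds half of row $x_i$ to row $u_i$ and leaves $c_J$ unchanged. For (ii), order the rows $o,a,x,\bar a,u,w$.

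In both cases substitution gives the following components of $R_J^{-1}c_J$. Component $w_k$ is $1/16$ if $k$ is "no" and zero otherwise. Component $x_i$ is $1/4$ if $i$ is "no". If $i$ is "yes", it is $1/4$ plus $1/(64n)$ times the number of "no" neighbors of $i$. Component $o$ is therefore

$$\frac18+\frac{\text{number of edges in the cut}}{128n^2}.$$

Its maximum over $J$ determines the size of a maximum cut. Q.E.D.

## V. Computational Example

The obstruction of Theorem 3 appears with a single substitute column. Consider

$$\text{Max}\quad 2x_1+8x_3$$

subject to

$$x_1+x_2-0.5x_3=1,\qquad -0.5x_2+x_3=1,\qquad x\ge0 .$$

Here $N=\{(1,3),(2,3)\}$. The symmetric Gauss-Seidel split gives

$$R_{(1,3)}=\begin{pmatrix}1&0\\-0.5&1\end{pmatrix},\qquad R_{(2,3)}=\begin{pmatrix}1&-0.5\\-0.5&1.25\end{pmatrix}.$$

Both yield monotonic contractions. But the second rows differ although both belong to column 3, so the split does not carry over. From $v^0=0$, the two candidates in (1) are

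$$\begin{pmatrix}2\\9\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}4\\8\end{pmatrix},$$

and neither basis attains the maximum. The dominant input split has $S_J=0$ in this example and gives $v^*=(16/3,\,32/3)'$ in one step.

For larger systems with $\beta=0.9$, the threshold of Theorems 4 and 5 is as follows. The last column gives the number of iterations which guarantees reducing the error by a factor of $10^6$.

| Split | Convergence factor | Iterations |
|---|---|---|
| Jacobi | 0.900 | 132 |
| Dominant input, $d=10$ | 0.890 | 119 |
| Dominant input, $d=3$ | 0.857 | 90 |
| Dominant input, $d=2$ | 0.818 | 69 |
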